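# Ridgeless Kernel Methods for Causal Functions: Covariates as an Implicit Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel estimator of a dose response curve fits a ridge regression on treatment and covariates, then averages out the covariates. We ask what happens when the ridge penalty is zero. The fitted regression then interpolates noisy outcomes and is inconsistent, yet the curve may be consistent. For product Matérn kernels and $p\geq2$ covariates, we prove that the curve is consistent in mean square if and only if the treatment kernel is at least as smooth as the covariate kernel. At equal smoothness the risk has exact order $(\log n)^{-p}$, so the rate improves with the number of covariates. With a smoother treatment kernel, we prove polynomial rates in sup norm, including for incremental responses, and lower bounds with the same exponent. A suitable ratio of the two smoothness orders attains the minimax rate of one dimensional regression, up to logarithms. This holds with no smoothness of the propensity, and the regression may be discontinuous in the covariates.

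## 1 Introduction

### 1.1 Motivation

A dose response curve $\theta_0(d)=E\{Y^{(d)}\}$ records the mean outcome in a population if everyone were given treatment level $d$. When covariates $X$ account for confounding, it is a partial mean of the regression $\gamma_0(d,x)=E(Y\mid D=d,X=x)$. Singh, Xu and Gretton (2024) estimate it in a tensor product reproducing kernel Hilbert space (RKHS) by

$$
n^{-1}\sum_{i=1}^n Y^{\top}(K_{DD}\odot K_{XX}+n\lambda I)^{-1}(K_{Dd}\odot K_{XX_i}),
$$

where $K_{DD}$ and $K_{XX}$ are kernel matrices, $\odot$ is the elementwise product, and $\lambda>0$ is a ridge penalty.

Is the penalty needed? There are two reasons to think so. At $\lambda=0$ the fitted regression passes through every noisy outcome, and in fixed dimension such fits are typically inconsistent. Moreover, $\theta_0(d)$ is not a bounded functional of $\gamma_0$ over $\mathbb L^2$, so averaging need not remove the noise.

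The elementwise product suggests otherwise. If the covariate kernel is rough, then $K_{XX}$ may dominate a multiple of the identity, and $K_{DD}\odot K_{XX}$ inherits this property. The interpolant can then fit the noise by oscillating in $x$, which is the direction that the estimator averages out. We determine when this mechanism replaces the penalty.

### 1.2 Contribution

Conceptually, we show that overfitting can be harmful for a regression and benign for the causal function computed from it. Let the treatment kernel have eigenvalue decay $j^{-a}$, and let the kernel of each of $p\geq2$ covariates have decay $j^{-b}$. Under correct specification, the mean square errors at $\lambda=0$ are as follows.

| | $a<b$ | $a=b$ | $a>b$ |
|---|---|---|---|
| Regression | does not vanish | does not vanish | does not vanish |
| Dose response | does not vanish | order $(\log n)^{-p}$ | $n^{-(1-b/a)}$, up to logarithms |

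Statistically, we show that the ratio $a/b$ does the work of a tuning sequence. If the curve has $s$ derivatives, then $a/b=2s+1$ gives the minimax rate $n^{-2s/(2s+1)}$ up to logarithms, provided that the regression has mixed smoothness $s/(2s+1)<1/2$ in the covariates. The kernel, its lengthscales and the dimension are all fixed as $n$ grows. We also prove uniform consistency for the dose response when $a>b$, and for the incremental response when $a>3b$.

Technically, the delicate case is $a=b$, which arises whenever an analyst uses the same Matérn kernel for every variable. The rate is logarithmic, so the logarithmic losses of matrix concentration would leave even consistency undecided. Our upper and lower bounds in this case have no such loss.

## 2 Related work

We study the estimator of Singh, Xu and Gretton (2024), which is a partial mean in the sense of Newey (1994). Their sup norm rates require a positive penalty and approach $n^{-1/4}$ at best. Kim and Wang (2026) obtain minimax rates governed by the treatment alone, without estimating the propensity. They use two ridge regressions, the first with penalty of order $n^{-1}\log n$, and they assume that $\gamma_0$ lies in an RKHS with a bounded kernel. For mixed Sobolev spaces, this requires smoothness above $1/2$ in every covariate. Both works allow more general spaces and weaker overlap than we do. Neither covers interpolation.

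In fixed dimension, Rakhlin and Zhai (2019) and Buchholz (2022) prove inconsistency of interpolation with Laplace and Sobolev kernels. Li, Zhang and Lin (2024) rule out polynomial rates for a broad class of kernels. Barzilai and Shamir (2024) give general upper bounds, which do not vanish under polynomial eigenvalue decay. Positive results use high dimension (Liang and Rakhlin, 2020), nearly flat spectral tails (Bartlett et al., 2020), or spikes that shrink with $n$ (Belkin, Rakhlin and Tsybakov, 2019; Haas et al., 2023). All of these works concern the regression itself. The idea that high frequencies act as an implicit penalty comes from this literature; see also Mallinar et al. (2022) and Cheng and Montanari (2024).

For causal scalars, it is known that averaging can repair an inconsistent regression, as in matching with a fixed number of neighbours (Abadie and Imbens, 2006). Kato and Imaizumi (2022) and Shen et al. (2023) study interpolation for treatment effects in overparametrized linear models. Karvonen, Kanagawa and Särkkä (2019) study the weights obtained by integrating a kernel interpolant over all of its arguments. We integrate over only some arguments, so the target remains a function. The resulting competition between treatment and covariate kernels appears not to have been studied.

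## 3 Causal functions

We observe $n$ independent copies of $(Y,W)$, where $W=(D,X)\in[0,1]\times[0,1]^p$ and $p\geq1$. Write $m=p+1$ and $\mathbf W=(W_1,\dots,W_n)$.

**Definition 3.1** (Causal functions). The dose response is $\theta_0(d)=E\{Y^{(d)}\}$. The incremental response is its derivative $\nabla\theta_0(d)$.

Under selection on observables (Rosenbaum and Rubin, 1983; Robins, 1986), which we maintain,

$$
\theta_0(d)=\int\gamma_0(d,x)\,\mathrm{dpr}(x).
$$

**Assumption 3.1** (Design and noise). $W$ has a density $f$ with $0<\underline f\leq f\leq\bar f<\infty$. The noise $\varepsilon=Y-\gamma_0(W)$ satisfies $0<\underline\sigma^2\leq E(\varepsilon^2\mid W)\leq\bar\sigma^2<\infty$.

The density need not be continuous, so treatment may depend on covariates in an arbitrarily rough way.

We write $\|\cdot\|_2$ for Lebesgue $\mathbb L^2$ norms and $|\cdot|$ for the Euclidean norm. The relation $A_n\lesssim_PB_n$ means $A_n/B_n=O_P(1)$, and $\asymp_P$ means that both directions hold. Constants do not depend on $n$, but may depend on $p$, the kernels and the constants in the assumptions.

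## 4 Algorithm

### 4.1 RKHS background

A Matérn kernel of order $a>1$ is a stationary kernel on $\mathbb R$ with unit diagonal and spectral density proportional to $(\iota^{-2}+\omega^2)^{-a/2}$, where $\iota$ is a lengthscale. In the usual parametrization $a=2\nu+1$, and $a=2$ gives the Laplace kernel. Its RKHS on $[0,1]$ is the Sobolev space $\mathbb H^{a/2}$, with an equivalent norm.

**Assumption 4.1** (Kernels). $k_{\mathcal D}$ is a Matérn kernel of order $a>1$, and $k_{\mathcal X}$ is a product of $p$ Matérn kernels of order $b>1$. The lengthscales are arbitrary and fixed.

Let $\mathcal H=\mathcal H_{\mathcal D}\otimes\mathcal H_{\mathcal X}$, with feature map $\phi(w)=\phi(d)\otimes\phi(x)$, inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. For $j=(j_0,\dots,j_p)\in\mathbb Z^m$, define

$$
e_j(w)=\exp(\mathrm i\,j^\top w),\qquad \eta_j=(1\vee|j_0|)^{-a}\prod_{l=1}^p(1\vee|j_l|)^{-b}.
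$$

**Assumption 4.2** (Smoothness). For some $c\in(0,1]$, $\gamma_0$ agrees almost everywhere on $[0,1]^m$ with a real valued series $\sum_j\gamma_je_j$ such that $\sum_j|\gamma_j|^2\eta_j^{-c}\leq\zeta<\infty$.

Thus $\gamma_0$ has mixed Sobolev smoothness $ca/2$ in treatment and $cb/2$ in each covariate. The value $c=1$ is correct specification, $\gamma_0\in\mathcal H$.

### 4.2 Closed form solution

The matrix $K=K_{DD}\odot K_{XX}$ is almost surely invertible, since the kernel is strictly positive definite.

**Algorithm 4.1** (Ridgeless estimation of causal functions). Compute

$$
\hat\gamma(d,x)=Y^\top K^{-1}(K_{Dd}\odot K_{Xx}),\qquad \hat\theta(d)=n^{-1}\sum_{i=1}^n\hat\gamma(d,X_i),
$$

where $K_{Dd}$ and $K_{Xx}$ have entries $k_{\mathcal D}(D_i,d)$ and $k_{\mathcal X}(X_i,x)$. Estimate the incremental response by $\nabla\hat\theta$.

Here $\hat\gamma$ is the interpolant of minimum norm in $\mathcal H$. The same observations are used for fitting and for averaging.

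## 5 Comparison to explicit regularization

Define the effective dimension $N(\lambda)=\sum_j\eta_j/(\eta_j+\lambda)$. Let $\beta=\min(a,b)$, and let $p_*$ equal $0$, $p$ or $p-1$ according as $a<b$, $a=b$ or $a>b$. Counting frequencies in dyadic boxes gives the standard estimate

$$
N(\lambda)\asymp\#\{j:\eta_j\geq\lambda\}\asymp\lambda^{-1/\beta}\{\log(e/\lambda)\}^{p_*},\qquad0<\lambda\leq1. \tag{1}
$$

In particular, $N(t\lambda)\lesssim t^{-1/\beta}N(\lambda)$ for $1\leq t\leq1/\lambda$. An interpolant has $n$ degrees of freedom, so we define its *implicit penalty* by

$$
\lambda_n=\{(\log n)^{p_*}/n\}^{\beta},\qquad\text{for which } N(\lambda_n)\asymp n .
$$

Heuristically, interpolation resembles ridge regression with penalty $\lambda_n$, in which each frequency with $\eta_j\geq\lambda_n$ contributes variance $1/n$. The regression uses about $n$ frequencies, so its variance does not vanish. Only about $\lambda_n^{-1/a}$ of them survive averaging over $x$, which suggests variance $\lambda_n^{-1/a}/n$ for the curve.

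This reasoning could fail if $K$ had eigenvalues far below $n\lambda_n$, as happens in one dimension because of near ties. The following tool controls such eigenvalues.

**Proposition 5.1** (Implicit penalty). Suppose Assumptions 3.1 and 4.1 hold. There is a constant $c_1>0$ such that each statement below holds with probability tending to one.

1. If $p\geq2$ or $a=b$, then $K\succeq c_1n(n\log n)^{-b}I$.
2. If $a=b$, then for any fixed $A>0$, at most $n(\log n)^{-A}$ eigenvalues of $K$ are below $c_1n\lambda_n$.

See Supplement B for the proof.

## 6 Consistency

### 6.1 Mean square rates

Let $R_n=E(\|\hat\theta-\theta_0\|_2^2\mid\mathbf W)$.

**Theorem 6.1** (Consistency threshold). Suppose Assumptions 3.1, 4.1 and 4.2 hold. Then the regression is inconsistent: $E(\|\hat\gamma-\gamma_0\|_2^2\mid\mathbf W)\gtrsim_P1$. The dose response behaves as follows.

1. If $a<b$, then $R_n\gtrsim_P1$.
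2. If $a=b$, then $R_n\asymp_P(\log n)^{-p}$.
3. If $a>b$ and $p\geq2$, then for some constant $C$,

$$
(\log n)^{-(p-1)b/a}\,n^{-(1-b/a)}\ \lesssim_P\ R_n\ \lesssim_P\ (\log n)^C\{n^{-(1-b/a)}+n^{-bc}\}.
$$

In particular, for $p\geq2$, $R_n\to0$ in probability if and only if $a\geq b$.

*Sketch.* The estimator nearly reproduces about $\lambda_n^{-1/a}$ cosines in $d$, and each forces variance of order $1/n$. For the upper bound, the first part of Proposition 5.1 compares interpolation with ridge regression at the cost of a power of $\log n$. When $a=b$, the second part confines this cost to so few directions that it is negligible. See Supplement C for the full proof.

**Corollary 6.1** (Minimax rate without a penalty). Fix $s>0$ and $p\geq2$. Suppose Assumptions 3.1 and 4.1 hold with $a=(2s+1)b$. Suppose $\gamma_0$ has mixed smoothness $s$ in treatment and $s/(2s+1)$ in each covariate, i.e. Assumption 4.2 holds with $c=2s/a$. Then

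$$
R_n\lesssim_P(\log n)^C\,n^{-2s/(2s+1)} .
$$

*Proof.* We have $c<1$ and $1-b/a=bc=2s/(2s+1)$. ∎

The bound is uniform over distributions satisfying the assumptions with given constants. No estimator improves on $n^{-2s/(2s+1)}$ over this class, since it contains the one dimensional regression problems in which $\gamma_0$ does not depend on $x$ (Stone, 1982). The class also contains discontinuous regressions such as $g(d)1(x_1>1/2)$ with $g\in\mathbb H^s$.

### 6.2 Uniform rates

For sup norm results, we place a Bernstein moment condition.

**Assumption 6.1** (Moments). For some $\tau$ and all integers $l\geq2$, $E(|\varepsilon|^l\mid W)\leq l!\,\bar\sigma^2\tau^{l-2}/2$.

**Theorem 6.2** (Uniform consistency). Suppose Assumptions 3.1, 4.1 and 6.1 hold and $\gamma_0\in\mathcal H$. Let $r=0$ for the dose response and $r=1$ for the incremental response.

1. If $p\geq2$ and $a>(2r+1)b$, then
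$$
\|\nabla^r\hat\theta-\nabla^r\theta_0\|_\infty\lesssim_P(\log n)^C\,n^{-\{1-(2r+1)b/a\}/2}.
$$
2. If $a>2r+1$, then $E(\|\nabla^r\hat\theta-\nabla^r\theta_0\|_2^2\mid\mathbf W)\gtrsim_P\lambda_n^{-(2r+1)/a}/n$.

The square of the first bound matches the second up to logarithms. When $a>2b$, the uniform rate for the dose response is faster than $n^{-1/4}$. When $p\geq2$ and $\max(b,3)<a<3b$, the estimated curve converges uniformly while the risk of its derivative diverges.

At the threshold, mean square consistency does not imply uniform consistency.

**Proposition 6.1** (Sup norm at the threshold). Suppose Assumptions 3.1 and 4.1 hold with $a=b$, that $\gamma_0\in\mathcal H$, and that $\varepsilon\mid W\sim\mathcal N(0,\sigma^2)$. Then $E(\|\hat\theta-\theta_0\|_\infty\mid\mathbf W)\gtrsim_P(\log n)^{(1-p)/2}$. With one covariate, this lower bound does not vanish.

**Remark 6.1** (Extensions). The proof of Theorem 6.2(1) uses only two properties of $k_{\mathcal D}$: its unit diagonal and the continuous inclusion $\mathcal H_{\mathcal D}\subset\mathbb H^{a/2}$. An exponentiated quadratic treatment kernel therefore gives the uniform rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$, under correct specification. All of the proofs also apply under distribution shift, where one averages over at least $n$ independent draws from another covariate distribution with bounded density.

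**Remark 6.2** (Scope). We do not settle the case $p=1$ with $a>b$, uniform consistency when $a=b$ and $p\geq2$, the incremental response when $a=3b$, or the exact logarithms in the polynomial rates. Corollary 6.1 requires knowledge of $s$. Constants depend on $p$, so Theorem 6.1(2) does not imply that extra covariates help at a given sample size.

## Supplement A: Lemmas

### A.1 Notation

Let $\Phi g=\{g(W_i)\}_{i\leq n}$, so that $K=\Phi\Phi^*$. Let $T=E\{\phi(W)\otimes\phi(W)\}$ and $\hat T=\Phi^*\Phi/n$. Note that $\|T\|_{op}\leq1$. Denote by $\hat T^+$ the pseudoinverse of $\hat T$, and by $Q$ the orthogonal projection onto the null space of $\Phi$.

For $\psi\in\mathcal H$, define the weights $\alpha(\psi)=K^{-1}\Phi\psi$, so that $\langle\psi,\hat\gamma\rangle=\alpha(\psi)^\top Y$. For $g\in\mathcal H$ and $\lambda>0$,

$$
\alpha(\psi)^\top\Phi g=\langle\psi-Q\psi,g\rangle,\qquad|\alpha(\psi)|^2=n^{-1}\langle\psi,\hat T^+\psi\rangle,\qquad Q\preceq\lambda(\hat T+\lambda)^{-1}. \tag{2}
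$$

We use the norms

$$
\|\psi\|_\lambda^2=\langle\psi,(T+\lambda)^{-1}\psi\rangle=\sup_{g\neq0}\frac{\langle\psi,g\rangle^2}{E\{g(W)^2\}+\lambda\|g\|^2}.
$$

Let $\mu_x=E\{\phi(X)\}$ and $\hat\mu_x=n^{-1}\sum_i\phi(X_i)$, and put

$$
\psi_d=\phi(d)\otimes\mu_x,\qquad\hat\psi_d=\phi(d)\otimes\hat\mu_x,\qquad\Delta_d=\hat\psi_d-\psi_d.
$$

Then $\hat\theta(d)=\alpha(\hat\psi_d)^\top Y$. Write $\int_{\mathcal D}$ for the Lebesgue integral over $d\in[0,1]$. By Jensen's inequality,

$$
S:=\int_{\mathcal D}\psi_d\otimes\psi_d\preceq(\bar f/\underline f)\,T. \tag{3}
$$

Let $\tilde{\mathcal H}$ be the RKHS on the torus $(\mathbb R/2\pi\mathbb Z)^m$ with kernel $\sum_j\eta_je_j(w-w')$. Its squared norm is $\sum_j|g_j|^2/\eta_j$. In one variable, restriction from a periodic Sobolev space to $[0,1]$ is bounded. There is also an extension operator that is bounded on both $\mathbb L^2$ and the Sobolev space (Stein, 1970, Chapter VI, with interpolation and a cutoff). Taking tensor products gives two facts.

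* Restriction $\tilde{\mathcal H}\to\mathcal H$ is bounded. Hence $K$ dominates a constant multiple of the kernel matrix of $\tilde{\mathcal H}$.
* Every $g\in\mathcal H$ is the restriction of a series $\sum_jg_je_j$ with $\sum_j|g_j|^2\lesssim\|g\|_2^2$ and $\sum_j|g_j|^2/\eta_j\lesssim\|g\|^2$.

### A.2 Effective dimensions

**Lemma A.1.** Let $r\in\{0,1\}$ and $a>2r+1$.

1. There is a constant $C_0$ such that $\sup_w\|\phi(w)\|_\lambda^2\leq C_0N(\lambda)$ for all $\lambda>0$.
2. For $\lambda\leq1$, $\sup_d\|\nabla^r\psi_d\|_\lambda^2\lesssim\lambda^{-(2r+1)/a}$.
3. If $r=0$ or $a>3b$, then for $\lambda\leq1$, $E(\sup_d\|\nabla^r\Delta_d\|_\lambda^2)\lesssim N(\lambda)/n$.

*Proof.* Write $j=(j_0,j')$. For a finite signed measure $\nu$ on $[0,1]^p$, let $\nu_{j'}=\int e_{j'}\,\mathrm d\nu$. Extend $g\in\mathcal H$ as above and apply the Cauchy–Schwarz inequality to $\sum_jg_j(\mathrm ij_0)^re_{j_0}(d)\nu_{j'}$. Since $f\geq\underline f$, this gives

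$$
\Big\|\nabla^r\phi(d)\otimes\int\phi(x)\,\mathrm d\nu(x)\Big\|_\lambda^2\lesssim\sum_j\frac{\eta_j}{\eta_j+\lambda}(1\vee|j_0|)^{2r}|\nu_{j'}|^2. \tag{4}
$$

Taking $r=0$ and a point mass proves the first claim.

Put $\varrho=(2r+1)/a<1$ and $y_{j'}=\eta_{(0,j')}/\lambda\leq1/\lambda$. Summing over $j_0$ bounds (4) by a multiple of $\sum_{j'}\min(y_{j'},y_{j'}^\varrho)|\nu_{j'}|^2$. When $\nu$ is the law of $X$, $\sum_{j'}|\nu_{j'}|^2\lesssim1$ by Parseval's identity. This proves the second claim.

When $\nu$ is the empirical law of $X$ minus its population law, $E|\nu_{j'}|^2\leq1/n$. For $r=0$, the third claim follows from (4). For $r=1$ we have $\varrho<1/b$, so

$$
\sum_{j'}\min(y_{j'},y_{j'}^\varrho)\lesssim\sum_{l\geq0:\,2^l\lambda\leq1}2^{l\varrho}N(2^l\lambda)\lesssim N(\lambda)\sum_{l\geq0}2^{l(\varrho-1/b)}\lesssim N(\lambda).\qquad∎
$$

### A.3 Empirical covariance

The next lemma is standard; compare Bach (2017) and Fischer and Steinwart (2020). Let $\bar\lambda=\lambda_n(\log n)^{2\beta}$, so that $N(\bar\lambda)\lesssim n/(\log n)^2$.

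**Lemma A.2.** The event $\mathcal A=\{T+\bar\lambda\preceq2(\hat T+\bar\lambda)\}$ has probability tending to one.

*Proof.* We use the following case of the operator Bernstein inequality (Minsker, 2017). Let $u_i$ be i.i.d. in a separable Hilbert space with $\|u_i\|^2\leq B$, and suppose $\Sigma=E(u_i\otimes u_i)$ has norm in $[1/2,1]$. Then, for an absolute constant $C$,

$$
\mathrm{pr}\Big(\Big\|n^{-1}\sum_iu_i\otimes u_i-\Sigma\Big\|_{op}>1/2\Big)\leq C\,\mathrm{tr}(\Sigma)\,e^{-n/(CB)}.
$$

Take $u_i=(T+\bar\lambda)^{-1/2}\phi(W_i)$. By Lemma A.1, $\mathrm{tr}(\Sigma)\leq B=C_0N(\bar\lambda)\lesssim n/(\log n)^2$. ∎

By (2), on $\mathcal A$,

$$
\|Q\psi\|^2\leq2\bar\lambda\|\psi\|^2_{\bar\lambda}\qquad\text{for all }\psi\in\mathcal H. \tag{5}
$$

For a fixed $\psi$, we can work at $\lambda_n$ itself. The proof combines a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009) with a moving resolvent, in the spirit of Batson, Spielman and Srivastava (2012).

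**Lemma A.3.** For large $n$ and every nonrandom $\psi\in\mathcal H$, $E\langle\psi,(\hat T+\lambda_n)^{-1}\psi\rangle\lesssim\|\psi\|_{\lambda_n}^2$.

*Proof.* We construct a vector $v$ to insert in the identity

$$
\lambda_n\langle\psi,(\hat T+\lambda_n)^{-1}\psi\rangle=\min_{v\in\mathbb R^n}\big(\|\psi-\Phi^*v\|^2+n\lambda_n|v|^2\big). \tag{6}
$$

*Step 1: Penalty schedule.* Set $t_0=A\lambda_n$ for a constant $A\geq1$, and define

$$
B_i=C_0N(t_{i-1}),\qquad t_i=t_{i-1}\{1+1/(2B_i)\}.
$$

At most $2C_0N(t)+1$ steps start in $[t,2t)$. Summing over dyadic intervals and using (1), at most $CA^{-1/\beta}n+C\log n$ steps start below one. Fix $A$ large enough that $t_n\geq1$ for large $n$. Since $tN(t)$ is increasing, we also have $t_iB_i\gtrsim n\lambda_n$ for every $i$.

*Step 2: Iteration.* Set $z_0=\psi$ and

$$
v_i=B_i^{-1}\langle z_{i-1},(T+t_i)^{-1}\phi(W_i)\rangle,\qquad z_i=z_{i-1}-v_i\phi(W_i).
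$$

Since $\|\phi(W_i)\|_{t_i}^2\leq B_i$, expanding the square gives $\|z_i\|^2_{t_i}\leq\|z_{i-1}\|_{t_i}^2-B_iv_i^2$. Moreover, writing $E_{i-1}$ for expectation given $W_1,\dots,W_{i-1}$,

$$
E_{i-1}(v_i^2)=B_i^{-2}\langle z_{i-1},T(T+t_i)^{-2}z_{i-1}\rangle .
$$

*Step 3: Potential.* For $y\geq0$,

$$
\frac{t_i}{y+t_i}-\frac{t_{i-1}}{y+t_{i-1}}=\frac{y\,t_{i-1}}{2B_i(y+t_i)(y+t_{i-1})}\leq\frac{y\,t_i}{2B_i(y+t_i)^2}.
$$

By spectral calculus, $t_i\|z_{i-1}\|^2_{t_i}\leq t_{i-1}\|z_{i-1}\|^2_{t_{i-1}}+t_iB_iE_{i-1}(v_i^2)/2$. Combining this with Step 2 and summing over $i$,

$$
E\Big(t_n\|z_n\|_{t_n}^2+\tfrac12\sum_it_iB_iv_i^2\Big)\leq t_0\|\psi\|_{t_0}^2\leq A\lambda_n\|\psi\|_{\lambda_n}^2.
$$

Finally, $z_n=\psi-\Phi^*v$, and $t_n\|z_n\|_{t_n}^2\geq\|z_n\|^2/2$ because $t_n\geq\|T\|_{op}$. Substitute into (6). ∎

## Supplement B: Implicit penalty proof

### B.1 Proof of Proposition 5.1(1)

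Choose two coordinates of $W$ whose kernels have order $b$. Denote their values by $Z_i\in[0,1]^2$ and their kernel matrix by $K'$. Then $K=K'\odot K''$, where $K''$ is positive semidefinite with unit diagonal. By the Schur product theorem, it suffices to bound $K'$ below. We use bump functions, as do Rakhlin and Zhai (2019), but let their shape vary.

*Step 1: Every observation has an empty rectangle.* Let $J=\lceil\log_2(n\log n)\rceil$. Say that $i'\neq i$ *blocks* $i$ at level $u\in\{0,\dots,J\}$ if

$$
|Z_{i1}-Z_{i'1}|\leq2^{-u}\quad\text{and}\quad|Z_{i2}-Z_{i'2}|\leq2^{u-J}.
$$

The levels at which $i'$ blocks $i$ form an interval. Given $Z_i$, the probability that $i'$ blocks $i$ on a specified interval of $l$ levels is at most $8\bar f2^{-J-l}$.

Suppose $i$ is blocked at every level. Choose a blocker at level zero, follow it until it stops blocking, choose a blocker at the next level, and so on. This partitions $\{0,\dots,J\}$ into intervals with distinct blockers. Put $\epsilon=8\bar fn2^{-J}\lesssim1/\log n$. By independence and a union bound, the probability that some $i$ is blocked at every level is at most

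$$
n\sum_{l=1}^{J+1}\binom J{l-1}\epsilon^l\,2^{-(J+1)}=n2^{-J-1}\epsilon(1+\epsilon)^J\lesssim(\log n)^{-2}.
$$

*Step 2: Test functions.* Let $I_u$ be the set of observations that are not blocked at level $u$. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=1$. For $v\in\mathbb R^n$, define

$$
g(z)=\sum_{i\in I_u}v_i\,\chi\{2^u(z_1-Z_{i1})\}\,\chi\{2^{J-u}(z_2-Z_{i2})\}.
$$

The summands have disjoint supports, and $g(Z_i)=v_i1(i\in I_u)$ for every $i$.

In the variables $(2^uz_1,2^{J-u}z_2)$, the summands are multiples of translates of one bump. In these variables, the squared mixed Sobolev norm of order $\lceil b/2\rceil$, and hence of order $b/2$, is at most $C\sum_{I_u}v_i^2$. Undoing the scaling multiplies the latter by at most $2^{J(b-1)}$. By the reproducing property,

$$
\sum_{i\in I_u}v_i^2=\sum_iv_ig(Z_i)\lesssim(v^\top K'v)^{1/2}\Big\{2^{J(b-1)}\sum_{i\in I_u}v_i^2\Big\}^{1/2}.
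$$

When the sets $I_u$ cover the sample, summing over $u$ gives $|v|^2\lesssim J2^{J(b-1)}v^\top K'v\lesssim n^{b-1}(\log n)^b\,v^\top K'v$. ∎

### B.2 Proof of Proposition 5.1(2)

We use the trace method for random Fourier matrices, as in Candès, Romberg and Tao (2006). The additional gain comes from the many different shapes of dyadic box among the frequencies.

*Step 1: Reduction to a uniform design.* Let $U_1,\dots,U_{n'}$ be independent and uniform on the torus, with $n'=\lceil2(2\pi)^m\bar fn\rceil$. By rejection sampling, we may couple so that $\mathbf W$ is a subsequence of these points with probability tending to one.

A *shape* is a vector $u\in\{0,1,\dots\}^m$ with $\sum_lu_l=J$. There are $M=\binom{J+p}p$ shapes. Let $\Lambda\subset\mathbb Z^m$ be the union over shapes of the disjoint boxes $\prod_l[2^{u_l},2^{u_l+1})$, so that $|\Lambda|=M2^J$. Take the smallest $J$ with $|\Lambda|\geq Ln'$, where $L=2500$. Then $|\Lambda|\asymp n$, $M\asymp(\log n)^p$, and $\eta_j\geq2^{-(J+m)b}\gtrsim\lambda_n$ on $\Lambda$. Define

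$$
G_{ii'}=|\Lambda|^{-1}\sum_{j\in\Lambda}e_j(U_i-U_{i'}).
$$

By the comparison with $\tilde{\mathcal H}$, $K$ dominates a constant multiple of $n\lambda_n$ times a principal submatrix of $G$. By interlacing, it suffices to count the eigenvalues of $G$ below $1/2$. For even $q$, their number is at most $2^q\,\mathrm{tr}\{(G-I)^q\}$. Take $q=2\lceil(A+1)\log_2\log n\rceil$. By Markov's inequality, it suffices to prove that for large $n$,

$$
E\,\mathrm{tr}\{(G-I)^q\}\leq n'4^{-q}. \tag{7}
$$

*Step 2: Closed walks.* Expand the trace over closed walks of length $q$ that move at every step. A *pattern* is such a walk up to relabelling of its vertices. It defines a connected directed multigraph with $q$ edges and, say, $v$ vertices.

The expectation of the corresponding product is $F/|\Lambda|^q$. Here $F$ counts the assignments of a frequency in $\Lambda$ to each edge such that inflow equals outflow at every vertex. Such a flow is determined by its values outside any spanning tree. Hence $\rho=F/|\Lambda|^{q-v+1}\leq1$, and the pattern contributes at most $n'L^{-(v-1)}\rho$.

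*Step 3: Counting patterns.* Follow the walk, erasing each cycle as it forms. There are three types of step:

* $v-1$ steps reach a new vertex;
* $\kappa$ steps reach a vertex on the current path and erase a cycle;
* $x$ steps reach a previously visited vertex that is not on the current path.

Thus $q-v+1=\kappa+x$. The erased cycles partition the edges. They are simple and have length at least two, so $\kappa\leq q/2$ and $v-1\geq q/2-x$.

A pattern is determined by the types of its steps, the lengths of the erased cycles, and the destinations of steps of the third type. The lengths form a composition of $q$. Hence at most $6^qq^x$ patterns have a given value of $x$.

*Step 4: Counting flows.* Fix the shape $u(e)$ of the frequency on each edge $e$. For a spanning tree $\mathcal T$, write $u_l(\mathcal T)=\sum_{e\in\mathcal T}u_l(e)$. Every tree satisfies $\sum_lu_l(\mathcal T)=(v-1)J$. Define the nonnegative integer

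$$
y=\sum_l\max_{\mathcal T}u_l(\mathcal T)-(v-1)J .
$$

The $l$th coordinate of a flow is determined by its values outside a tree that maximizes $u_l$. Hence at most $2^{(q-v+1)J-y}$ flows have the given shapes.

By the definition of $y$, every tree satisfies $u_l(\mathcal T)\geq\max_{\mathcal T'}u_l(\mathcal T')-y$ for each $l$. If two edges $e,e'$ lie on a simple cycle, then some two spanning trees differ exactly by exchanging $e$ for $e'$. It follows that $|u_l(e)-u_l(e')|\leq y$.

Choosing one shape freely on each erased cycle, we find at most $M^\kappa(2y+1)^{mq}$ assignments of shapes with a given $y$. Therefore

$$
\rho\leq M^{\kappa-(q-v+1)}\sum_{y\geq0}2^{-y}(2y+1)^{mq}\leq M^{-x}(Cq)^{mq}.
$$

*Step 5: Collecting results.* Use $\rho\leq1$ when $x\leq\sqrt q$, and Step 4 otherwise. Then

$$
\frac{E\,\mathrm{tr}\{(G-I)^q\}}{n'}\leq(q+1)\Big\{(6/50)^q(qL)^{\sqrt q}+(6q)^q(Cq)^{mq}M^{-\sqrt q}\Big\}.
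$$

The first term, with its factor $q+1$, is $o(4^{-q})$. So is the second, because $\log M\gtrsim q$. This proves (7). ∎

## Supplement C: Consistency proof

For $a>2r+1$, define $V_{n,r}=\int_{\mathcal D}|\alpha(\nabla^r\hat\psi_d)|^2$. The integrated conditional variance of $\nabla^r\hat\theta$ lies between $\underline\sigma^2V_{n,r}$ and $\bar\sigma^2V_{n,r}$.

### C.1 Lower bounds

**Lemma C.1.** We have $V_{n,r}\gtrsim_P\lambda_n^{-(2r+1)/a}/n$ and $\int|\alpha\{\phi(w)\}|^2\,\mathrm dw\gtrsim_P1$.

*Proof.* For $l\geq1$, let $g_l(d)=\sqrt2\cos(\pi ld)$. Viewed as a function of $(d,x)$, it satisfies $\|g_l\|^2\lesssim l^a$. Put $\xi_l=\int_{\mathcal D}g_l(d)\psi_d$ and $\hat\xi_l=\int_{\mathcal D}g_l(d)\hat\psi_d$, so that $\langle\hat\xi_l,g_l\rangle=1$.

By (3), $\|\xi_l\|_{\lambda_n}\lesssim1$. Hence (2) and Lemma A.3 give $E\|Q\xi_l\|^2\lesssim\lambda_n$. By Bessel's inequality, (5) and Lemma A.1(3),

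$$
\sum_l\|Q(\hat\xi_l-\xi_l)\|^2\leq\sup_d\|Q\Delta_d\|^2\lesssim_P\bar\lambda .
$$

Let $l_*=\lfloor\epsilon\lambda_n^{-1/a}\rfloor$ for a constant $\epsilon>0$. Since $l_*$ grows polynomially, $\bar\lambda=o(l_*\lambda_n)$. Given $\delta>0$, it follows that for large $n$, with probability at least $1-\delta$,

$$
\sum_{l\leq l_*}\langle Q\hat\xi_l,g_l\rangle^2\leq C_\delta\,l_*\lambda_n\,l_*^a\leq C_\delta\epsilon^a\,l_*,
$$

where $C_\delta$ does not depend on $\epsilon$. Choose $\epsilon$ so that $C_\delta\epsilon^a\leq1/8$. Then $|\langle Q\hat\xi_l,g_l\rangle|\leq1/2$ for at least half of the indices $l\leq l_*$. For these indices, (2) gives $\alpha(\hat\xi_l)^\top\Phi g_l\geq1/2$. Since $|\Phi g_l|^2\leq2n$, we obtain $|\alpha(\hat\xi_l)|^2\geq1/(8n)$.

The vectors $\alpha(\hat\xi_l)$ are the cosine coefficients of $d\mapsto\alpha(\hat\psi_d)$. When $r=1$, integration by parts shows that $-\pi l\,\alpha(\hat\xi_l)$ are the sine coefficients of its derivative. By Bessel's inequality,

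$$
V_{n,r}\geq\sum_l(\pi l)^{2r}|\alpha(\hat\xi_l)|^2\gtrsim l_*^{2r+1}/n .
$$

For the second claim, use $g_j(w)=\prod_l\sqrt2\cos(\pi j_lw_l)$ and $\xi_j=\int g_j(w)\phi(w)\,\mathrm dw$, where $j$ has positive entries and $\eta_j\geq\lambda_n/\epsilon$. For fixed $\epsilon$, the number of such $j$ is of order $n$. They satisfy

$$
\langle\xi_j,g_j\rangle=1,\qquad\|g_j\|^2\lesssim\epsilon/\lambda_n,\qquad E\|Q\xi_j\|^2\lesssim\lambda_n,\qquad|\Phi g_j|^2\leq2^mn.
$$

As before, for small $\epsilon$, at least half of them have $|\alpha(\xi_j)|^2\gtrsim1/n$ with probability at least $1-\delta$. Bessel's inequality completes the proof. ∎

### C.2 Bias

For the rest of this supplement, suppose either that $a=b$, or that $a>b$ and $p\geq2$. Put $\underline\lambda=c_1(n\log n)^{-b}$ and $\ell_n=4\bar\lambda/\underline\lambda$, which is a constant times a power of $\log n$. We work on $\mathcal A\cap\{K\succeq n\underline\lambda I\}$, whose probability tends to one. The nonzero eigenvalues of $\hat T$ are those of $K/n$, so on this event

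$$
\hat T^+\preceq(1+\bar\lambda/\underline\lambda)(\hat T+\bar\lambda)^{-1}\preceq\ell_n(T+\bar\lambda)^{-1}. \tag{8}
$$

Moreover, by (3) and Lemma A.1(3), simultaneously for all $g\in\mathcal H$,

$$
\int_{\mathcal D}\langle\hat\psi_d,g\rangle^2\lesssim\Big(1+\sup_d\|\Delta_d\|_{\bar\lambda}^2\Big)\langle g,(T+\bar\lambda)g\rangle\leq O_P(1)\big(n^{-1}|\Phi g|^2+\bar\lambda\|g\|^2\big). \tag{9}
$$

**Lemma C.2.** Under Assumption 4.2, $\|E(\hat\theta\mid\mathbf W)-\theta_0\|_2^2\lesssim_P\ell_n\bar\lambda^c+n^{-1}$.

*Proof.* Write $\gamma_0=g+h$, where $g=\sum_{\eta_j\geq\bar\lambda}\gamma_je_j$. Then $\|g\|^2\lesssim\bar\lambda^{c-1}$, $\|g\|_2\lesssim1$ and $\|h\|_2^2\lesssim\bar\lambda^c$. Let $\mathbf h=\{h(W_i)\}_{i\leq n}$ and $\tilde g=\Phi^*K^{-1}\mathbf h-Qg$. We have

$$
E\{\hat\theta(d)\mid\mathbf W\}-\theta_0(d)=\langle\hat\psi_d,\tilde g\rangle+\langle\Delta_d,g\rangle-\int h(d,x)\,\mathrm{dpr}(x).
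$$

Here $\Phi\tilde g=\mathbf h$ and $\|\tilde g\|^2\leq|\mathbf h|^2/(n\underline\lambda)+\|g\|^2$. By Markov's inequality, $n^{-1}|\mathbf h|^2\lesssim_P\bar\lambda^c$. Hence (9) bounds the squared $\mathbb L^2$ norm of the first term by $O_P(\ell_n\bar\lambda^c)$.

The second term is a centred sample mean, with expected squared norm at most $\bar f\|g\|_2^2/n$. The third has squared norm at most $\bar f\|h\|_2^2$. ∎

### C.3 Variance

By (2), (8) and Lemma A.1, if $r=0$ or $a>3b$ then

$$
\sup_d\|\nabla^r\hat\psi_d\|_{\bar\lambda}^2\lesssim_P\bar\lambda^{-(2r+1)/a},\qquad\sup_d|\alpha(\nabla^r\hat\psi_d)|^2\lesssim_P\ell_n\bar\lambda^{-(2r+1)/a}/n. \tag{10}
$$

When $a=b$, the last bound diverges, so we refine it.

**Lemma C.3.** If $a=b$, then $V_{n,0}\lesssim_P(\log n)^{-p}$.

*Proof.* By (2),

$$
V_{n,0}\leq2n^{-1}\mathrm{tr}(S\hat T^+)+2\sup_d|\alpha(\Delta_d)|^2 .
$$

The second term is $O_P(\ell_n/n)$ by (8) and Lemma A.1(3). For the first, let $\Pi$ be the spectral projection of $\hat T$ for the interval $(0,c_1\lambda_n)$. Then

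$$
\hat T^+\preceq(1+1/c_1)(\hat T+\lambda_n)^{-1}+\hat T^+\Pi .
$$

By Lemmas A.3 and A.1(2),

$$
E\,\mathrm{tr}\{S(\hat T+\lambda_n)^{-1}\}\lesssim\int_{\mathcal D}\|\psi_d\|_{\lambda_n}^2\lesssim\lambda_n^{-1/a}=n(\log n)^{-p}.
$$

By (3) and (8), the operator $S^{1/2}\hat T^+\Pi S^{1/2}$ has norm $O(\ell_n)$. By Proposition 5.1(2), its rank is at most $n(\log n)^{-A}$ with probability tending to one. For $A$ large enough, its trace is therefore $O_P\{n(\log n)^{-p}\}$. ∎

### C.4 Main results

*Proof of Theorem 6.1.* Risk is at least variance, so all of the lower bounds follow from Lemma C.1, which holds for all $a,b>1$ and $p\geq1$. Indeed, $\lambda_n^{-1/a}/n$ equals $1$, $(\log n)^{-p}$ and $n^{-(1-b/a)}(\log n)^{-(p-1)b/a}$ in the three cases.

For the upper bounds, Lemma C.2 bounds the squared bias by $O_P\{(\log n)^Cn^{-bc}+n^{-1}\}$. Add the variance bound of Lemma C.3 when $a=b$, and that of (10) when $a>b$. ∎

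*Proof of Theorem 6.2.* The second part follows from Lemma C.1. For the first, let $\boldsymbol\varepsilon$ be the noise vector and write

$$
\nabla^r\hat\theta(d)-\nabla^r\theta_0(d)=\alpha(\nabla^r\hat\psi_d)^\top\boldsymbol\varepsilon-\langle Q\nabla^r\hat\psi_d,\gamma_0\rangle+\langle\nabla^r\Delta_d,\gamma_0\rangle .
$$

Uniformly in $d$, the third term is at most a multiple of $\|\hat\mu_x-\mu_x\|=O_P(n^{-1/2})$. By (5), (10) and $\bar\lambda\leq1/n$, the square of the second is $O_P\{\bar\lambda^{-(2r+1)/a}/n\}$.

For the first term, Bernstein's inequality gives $\mathrm{pr}(|v^\top\boldsymbol\varepsilon|>Ct|v|\mid\mathbf W)\leq2e^{-t}$ for $t\geq1$ and any $v$ determined by $\mathbf W$. Over any grid of polynomial size, the maximum of this term is therefore $O_P(\log n)\sup_d|\alpha(\nabla^r\hat\psi_d)|$.

Such a grid suffices. Since $a>2r+1$, the map $d\mapsto\nabla^r\phi(d)$ is Hölder continuous by Sobolev embedding. Also $\|\hat\mu_x\|\leq1$, $|\alpha(\psi)|\leq(n\underline\lambda)^{-1/2}\|\psi\|$ and $|\boldsymbol\varepsilon|=O_P(n^{1/2})$. A fine enough polynomial grid thus has discretization error $O_P(1/n)$. The result follows from (10). ∎

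*Proof of Proposition 6.1.* Write $\alpha_d=\alpha(\hat\psi_d)$, $\Gamma(d,d')=\alpha_d^\top\alpha_{d'}$ and $V=V_{n,0}\asymp_P(\log n)^{-p}$. By symmetry of the noise and convexity of the norm, the bias can only increase the expected error. It therefore suffices to show that $E(\sup_d|\alpha_d^\top\boldsymbol\varepsilon|\mid\mathbf W)\gtrsim(V\log n)^{1/2}$ with probability tending to one.

This is immediate if $\Gamma(d,d)\geq V\log n$ for some $d$. Otherwise, the set $\{d:\Gamma(d,d)\geq V/2\}$ has measure at least $1/(2\log n)$.

Applying (9) to $g=\Phi^*K^{-1}v$ for $v\in\mathbb R^n$ shows that $\Gamma$ has operator norm $O_P(\ell_n/n)$ on $\mathbb L^2[0,1]$. Its trace is $V$, so $\iint\Gamma^2\lesssim_PV\ell_n/n$. Two independent uniform points of the set above therefore satisfy $\Gamma(d,d')>V/4$ with probability $O_P\{(\log n)^C/n\}$.

By a union bound, with probability tending to one there exist $\lfloor n^{1/3}\rfloor$ points whose weights satisfy $|\alpha_d-\alpha_{d'}|^2\geq V/2$ pairwise. Sudakov's minoration gives the claim. ∎
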